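\documentclass[11pt,oneside,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\bh}{\hat{\beta}}
\newcommand{\bs}{\beta^*}
\newcommand{\Pb}{\bar{\Phi}}

\title{Repeated Transfer Lasso and the Midrange:\\
Sharp Limits on Accumulating Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Transfer Lasso and the Adaptive Transfer Lasso inherit the $\sqrt m$ rate of an initial estimator computed from $m$ observations. We determine how much they can add to it when each output becomes the initial estimator for the next batch. After $T$ batches of size $n$, the smallest risk of the Transfer Lasso over all hyperparameter schedules set in advance is of order $1/(m+n\log T)$, whereas pooling gives $1/(m+nT)$. The logarithmic barrier holds for every positive definite design and every norm penalty on the change. For orthogonal designs we find the exact optimum, $\pi^2\sigma^2/(24n\log T)$ per active coefficient with a logistic limit law. This is the accuracy of the midrange of the batchwise least squares estimates. No coordinatewise adaptive weights improve it beyond a power of $\log T$. In contrast, a simple data-driven hyperparameter restores the pooled rate. For orthogonal designs its efficiency is $E\|Z\|_\infty^2/p\sim 2\log p/p$, where $Z\sim\mathcal N(0,I_p)$. Under a moment condition, we prove that no tuning rule based on the current residuals does better.
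\end{abstract}

\section{Introduction}

We study a linear model that is refitted whenever a batch of data arrives. Batch $t=1,\dots,T$ has a design $X_t\in\mathbb R^{n\times p}$ and a response
\begin{align}
y_t=X_t\bs+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2I_n).
\end{align}
The active set is $S:=\{j:\bs_j\ne0\}$. Starting from an initial estimator $\bh_0$, each update sees only the current batch and the previous estimate:
\begin{align}\label{eq:update}
\bh_t=\argmin_\beta\Big\{\frac1n\|y_t-X_t\beta\|_2^2+\frac{\lambda_t}{n}\sum_jv_{t,j}|\beta_j|+\frac{\eta_t}{n}\sum_jw_{t,j}|\beta_j-\bh_{t-1,j}|\Big\}.
\end{align}
Unit weights give the \textit{Transfer Lasso}~\cite{tf20,bastani}. The weights $v_{t,j}=|\bh_{t-1,j}|^{-\gamma_1}$ and $w_{t,j}=|\bh_{t-1,j}|^{\gamma_2}$ give the \textit{Adaptive Transfer Lasso} of Takada and Fujisawa~\cite{tf23}, which extends the Adaptive Lasso~\cite{zou}.

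The analysis in \cite{tf23} concerns one update. If the initial estimator is $\sqrt m$-consistent, suitable deterministic hyperparameters make the output $\sqrt m$-consistent too, even when $m\gg n$. That output has had access to $m+n$ observations. The difference between $m$ and $m+n$ does not affect the rate of one update, but it decides the rate of many. Repeated use is also an intended application: the experiments in \cite{tf20} start each fit from the preceding one. This leads to three questions.
\begin{enumerate}
\item With hyperparameters set in advance, can the $\sqrt m$ rate be improved to $\sqrt{m+nT}$ after $T$ updates?
\item Can adaptive weights or another norm improve the answer?
\item How much is gained by choosing the hyperparameters from the data?
\end{enumerate}

We obtain the following answers.
\begin{enumerate}
\item The best rate is $\sqrt{m+n\log T}$, even if the schedule is chosen with knowledge of $\bs$ (Corollary~\ref{cor:rate}). For orthogonal designs we determine the optimal constant and the optimal limit law (Theorem~\ref{thm:exact}).
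\item No norm improves this rate (Theorem~\ref{thm:log}). For orthogonal designs, no coordinatewise weight functions replace $\log T$ by more than $(\log T)^5$ (Theorem~\ref{thm:weights}).
\item Stopping just after the start of the solution path restores the rate $\sqrt{nT}$ (Theorem~\ref{thm:rule}). For orthogonal designs, the best efficiency of residual-driven tuning is exactly $E\|Z\|_\infty^2/p$, subject to a moment condition (Theorem~\ref{thm:eff}).
\end{enumerate}

Section 2 recalls earlier results. Section 3 treats hyperparameters set in advance, and Section 4 treats data-driven ones. Sections 5 and 6 discuss the results and conclude. All proofs are in the appendix.

\subsection*{Notations}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\Pb=1-\Phi$. The norm $\|\cdot\|$ is Euclidean and $\iota_j$ is the $j$-th unit vector. For $C\succ O$, let $\|v\|_C^2=v^\top Cv$, and let $c_-$ and $c_+$ be the smallest and largest eigenvalues of $C$. Coordinatewise soft thresholding of $u$ at level $h$ is $\soft(u,h)$. The letter $K$ denotes a constant whose value may change. Errors are measured in units of the noise of one batch:
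\[
\theta:=\frac{\sqrt n\,\bs}{\sigma},\quad x_t:=\frac{\sqrt n\,\bh_t}{\sigma},\quad e_t:=x_t-\theta,\quad
l_t:=\frac{\lambda_t}{2\sigma\sqrt n},\quad h_t:=\frac{\eta_t}{2\sigma\sqrt n}.
\]

\section{Literature Review}

\subsection{Asymptotic Properties for a Single Update}

\begin{lemma}[Theorems 3.5 and 3.10 in \cite{tf23}]
Let $T=1$, let $p$ be fixed, and suppose that $X_1^\top X_1/n\to C\succ O$ and that the rows of $X_1$ have maximal norm $o(\sqrt n)$. Suppose that $n/m$ converges and $\sqrt m(\bh_0-\bs)\to^d z$. If $\eta_1/\sqrt n\to\infty$ and $\lim\lambda_1/\eta_1<1$, then the Transfer Lasso satisfies $\sqrt m(\bh_1-\bs)\to^d z$ and $P(\bh_{1,S}=\bh_{0,S})\to1$.
\end{lemma}

In its oracle region, the Adaptive Transfer Lasso keeps this rate and invariance and also recovers $S$ \cite[Corollary 4.5]{tf23}. In these regimes the active coefficients are copied, so one batch contributes nothing to them. Over many batches, however, a schedule can mix all regions of the phase diagrams in \cite{tf23}, including their boundaries. Our lower bounds for the Transfer Lasso cover every such mixture.

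\subsection{Other Related Work}

Three lines of work are close to ours.

(I) Repeated \emph{quadratic} shrinkage toward the previous estimate is well understood. Van Wieringen and Binder~\cite{wb} study its consistency. Zhao, Wang, Huang and Lin~\cite{zhao} show, in the same linear model as ours, that suitable pre-set quadratic penalties match the pooled risk. They also give lower bounds for isotropic ridge and minimum norm updates. Renewable estimators~\cite{luo} and recent online Lasso methods~\cite{gao,guo} carry summaries of past data in addition to the estimate. We know of no earlier lower bound for repeated $\ell_1$ shrinkage toward the previous estimate.

(II) Rules that leave an estimate unchanged until a residual crosses a threshold appear in set-membership filtering~\cite{gollamudi} and passive-aggressive learning~\cite{crammer}. Cover~\cite{cover} used thresholds of order $\sqrt{2\log t}$ for testing with finite memory. The logistic limit of the normal midrange, with variance $\pi^2/(24\log T)$, is classical~\cite{gumbel,cramer}. What we add is that this law is the optimum over all Transfer Lasso schedules.

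(III) The rule in Section 4 combines Robbins--Monro step sizes~\cite{rm} with the fact that the Lasso path first moves the most correlated coordinate~\cite{lars}. Its upper bound uses moment recursions in the style of Chung~\cite{chung}. The matching lower bound does not assume that the competing rule is a stochastic approximation.

\section{Asymptotic Properties for Repeated Transfer Lasso}

\begin{assumption}\label{as}
The designs are deterministic, with $X_t^\top X_t/n=C\succ O$ and $C_{jj}=1$. The initial estimator is independent of the batches. In asymptotic statements, $p$, $C$, $\sigma$ and $\bs$ are fixed.
\end{assumption}

Assumption~\ref{as} is in force from now on. A \textit{least squares start of size $m$} is the least squares estimator from $m$ further observations with Gram matrix $mC$, so that $\bh_0\sim\mathcal N(\bs,\sigma^2C^{-1}/m)$.

\begin{definition}[Pre-set Schedule]
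A \textit{pre-set schedule} is a non-random sequence $\lambda_t\in[0,\infty)$, $\eta_t\in[0,\infty]$, $t\le T$. It may depend on $n,m,T,\sigma,C$ and $\bs$. The \textit{extreme schedule} has $\lambda_t=0$ and $h_t=h$, where $\Pb(h)=(\log T)/T$ and $T\ge3$. Thus $h\sim\sqrt{2\log T}$.
\end{definition}

\subsection{Convergence Rate for General Designs}

\begin{theorem}[Logarithmic Barrier]\label{thm:log}
Let $\pi_t(r):=P(\|e_t\|_C>r)$.\\
(i) For the Transfer Lasso with any pre-set schedule and $0<r<\sqrt{c_-}\|\theta\|_\infty$,
\[
\pi_T(r)\ge\frac12\min\Big\{\pi_0(r),\ \frac{e^{-2r(R+r)}}{2p}\Big\},\qquad R=\sqrt{2\log(2pT)}.
\]
(ii) Replace the two penalties in \eqref{eq:update} by $\Omega_t(\beta-\bh_{t-1})$, where $\Omega_1,\dots,\Omega_T$ are arbitrary non-random seminorms. Then for every $r>0$,
\[
\pi_T(r)\ge\frac12\min\big\{\pi_0(r),\ e^{-2r(R+r)}\big\},\qquad R=\sqrt p+\sqrt{2\log(2T)}.
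\]
(iii) The Transfer Lasso with the extreme schedule satisfies
\[
E\|e_T\|_C^2\le\frac{8p\,c_+}{c_-^2h^2}+T^{-c_-/c_+}E\|e_0\|_C^2 .
\]
\end{theorem}

\begin{corollary}[Optimal Rate for Pre-set Schedules]\label{cor:rate}
Let $\bs\ne0$ and use a least squares start of size $m\ge n$. For all large $T$, uniformly in $m$ and $n$, the Transfer Lasso satisfies
\[
\inf_{\text{pre-set schedules}}E\|\bh_T-\bs\|^2\asymp\frac{\sigma^2}{m+n\log T}.
\]
The infimum over the seminorm penalties in Theorem~\ref{thm:log}(ii) has the same order.
\end{corollary}

\begin{proof}See Appendix~\ref{pf:log} for both results.\end{proof}

For example, take $m=n^2$, the scaling simulated in \cite{tf23}. Pooling reduces the initial risk by any given factor within $O(n)$ batches. To reduce it by a large constant factor, every pre-set schedule needs a number of batches that is exponential in $n$.

\subsection{Exact Limit for Orthogonal Designs}

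\begin{theorem}[Midrange Law]\label{thm:exact}
Let $C=I$, $j\in S$ and $\tau:=\sqrt{2\log T}$, with $T\ge2$.\\
(i) For the Transfer Lasso with any pre-set schedule and $0<r<|\theta_j|$,
\begin{multline*}
P(|e_{T,j}|\ge r)\ge2\min\Big\{\frac1{1+e^{2r(\tau+2r+2)}},\ P(e_{0,j}>r),\ P(e_{0,j}<-r)\Big\}\\-\frac1{\sqrt{\pi\log T}}.
\end{multline*}
In the remaining parts, $T\to\infty$ and the start is least squares with $n\le m=o(n\log T)$.\\
(ii) For the Transfer Lasso with any pre-set schedules and every $x>0$,
\begin{gather}
\liminf P(2\tau|e_{T,j}|\ge x)\ge\frac2{1+e^x},\label{eq:tail}\\
\liminf\frac{n\log T}{\sigma^2}E(\bh_{T,j}-\bs_j)^2\ge\frac{\pi^2}{24}.\label{eq:risk}
\end{gather}
(iii) Both bounds hold for the Adaptive Transfer Lasso with fixed $\gamma_1,\gamma_2\ge0$ and pre-set schedules, provided that $\max_t\lambda_t=O(\sqrt n)$ and $(\log T)^3=o(n)$.\\
(iv) For the Transfer Lasso with the extreme schedule, $2\tau e_{T,j}$ converges to the standard logistic law, and \eqref{eq:tail} and \eqref{eq:risk} hold as limits with equality.
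\end{theorem}

\begin{proof}See Appendix~\ref{pf:exact}.\end{proof}

At best, therefore, the Transfer Lasso is asymptotically as accurate as averaging the largest and the smallest of the $T$ batchwise estimates and discarding the others. Neither time-varying hyperparameters nor the penalty at zero improves any tail probability of the limit law.

\subsection{Arbitrary Adaptive Weights}

Theorem~\ref{thm:exact}(iii) uses the smoothness of power weights. The next result needs no smoothness and no growth condition. Since a weight function can single out a particular value of $\bs_j$, we average over a short interval of values.

\begin{theorem}[Polylogarithmic Barrier for All Coordinatewise Weights]\label{thm:weights}
Let $C=I$. Let $\lambda_tv_{t,j}\in[0,\infty]$ and $\eta_tw_{t,j}\in[0,\infty]$ be arbitrary measurable functions of $(t,\bh_{t-1,j})$ that do not depend on $\bs$, the first being finite when $\bh_{t-1,j}\ne0$. There are absolute constants $K,T_0$ such that, for $T\ge T_0$, $r>0$, any initial estimator and any interval $\Theta\subset[1,\infty)$ of length one,
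\[
\int_\Theta P_\theta\big(|e_{T,j}|\le r,\ \bh_{T,j}\ne\bh_{0,j}\big)\,d\theta_j\le Kr(\log T)^{5/2}.
\]
\end{theorem}

\begin{proof}See Appendix~\ref{pf:weights}.\end{proof}

For a least squares start, take $r$ to be a small multiple of $(m/n+(\log T)^5)^{-1/2}$. The average risk over $\Theta$ is then at least a constant times $\sigma^2/(m+n(\log T)^5)$. This covers every pre-set choice of $(\lambda_t,\eta_t,\gamma_1,\gamma_2)$ that does not depend on $\bs$, including exponents that vary with $t$.

\section{Beyond Pre-set Hyperparameters}

\subsection{The Path-Fraction Rule}

The barrier disappears if $\eta_t$ may depend on the current batch. Take unit weights and $\lambda_t=0$. The solution path leaves $\bh_{t-1}$ at
\[
\eta_t^{\max}:=2\|X_t^\top(y_t-X_t\bh_{t-1})\|_\infty ,
\]
by \cite[Theorem 4]{tf20}. For a constant $\alpha>0$, we define the \textit{path-fraction rule} by
\begin{align}\label{eq:rule}
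\eta_t=(1-\delta_t)\,\eta_t^{\max},\qquad\delta_t=\min\{1,\alpha/t\}.
\end{align}
It stores only $t$ and the estimate, and it does not require $\sigma$.

\subsection{Asymptotic Properties for Data-Driven Hyperparameters}

In this subsection, $n$ and $m$ are fixed, the start is least squares, and $T\to\infty$. Let $\mu_p:=E\|Z\|_\infty^2$ for $Z\sim\mathcal N(0,I_p)$.

\begin{theorem}[Pooled Rate for the Path-Fraction Rule]\label{thm:rule}
\mbox{}\\
(i) For every $C$ and all sufficiently large $\alpha$, rule \eqref{eq:rule} gives $E\|e_T\|^{2k}=O(T^{-k})$ for every integer $k\ge1$. With probability tending to one, update $T$ changes exactly one coefficient.\\
(ii) If $C=I$, these conclusions hold for $\alpha=p/\mu_p$, and then $T\,E\|e_T\|^2\to p^2/\mu_p$.
\end{theorem}

\begin{proof}See Appendix~\ref{pf:rule}.\end{proof}

\begin{definition}[Residual-Driven Rule]
A \textit{residual-driven rule} takes unit weights and $\lambda_t=0$. It chooses $\eta_t$ as a measurable function of $t$, $X_t$, the residual $y_t-X_t\bh_{t-1}$, and fresh independent randomness.
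\end{definition}

This class contains \eqref{eq:rule}, cross-validation and information criteria on the current batch, and their time-dependent modifications.

\begin{theorem}[Optimal Efficiency of Residual-Driven Rules]\label{thm:eff}
Let $C=I$. Every residual-driven rule with $E\|e_T\|^6=O(T^{-3})$ satisfies
\[
\liminf_{T\to\infty}T\,E\|e_T\|^2\ge\frac{p^2}{\mu_p}.
\]
\end{theorem}

\begin{proof}See Appendix~\ref{pf:eff}.\end{proof}

The moment condition says that the rule has the pooled rate in $L^6$, which \eqref{eq:rule} does. Pooled least squares has $T\,E\|e_T\|^2\to p$. The optimal relative efficiency is thus $\mu_p/p$. It equals $1$ for $p=1$ and $1/2+1/\pi$ for $p=2$, and it is asymptotic to $2\log p/p$.

\section{Discussion}

\subsection{Effective Number of Batches}

Let $C=I$ and $m=n$. If the risk per active coefficient is $\sigma^2/(nT_{\rm eff})$, the best values of $T_{\rm eff}$ are as follows.
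\begin{center}
\begin{tabular}{ll}
\hline
Method & $T_{\rm eff}$\\ \hline
Transfer Lasso, pre-set schedule & $\sim(24/\pi^2)\log T$\\
Any coordinatewise weights (average risk) & $O((\log T)^5)$\\
Residual-driven rule, as in Theorem~\ref{thm:eff} & $\sim(\mu_p/p)\,T$\\
Pooled least squares & $\sim T$\\ \hline
\end{tabular}
\end{center}
The third row averages the risk over all $p$ coefficients.

The first row has a simple interpretation. With $\lambda_t=0$, an update clips the old estimate to an interval of half-width $h_t$ around the batch estimate. Raising $h_t$ makes moves exponentially rarer, but reduces their size only to about $1/h_t$. Beyond $h_t\approx\sqrt{2\log T}$ there are no moves. Accumulating information requires many small moves, and \eqref{eq:rule} supplies them.

\subsection{Future Work}

We do not claim that the exponent $5$ arising from Theorem~\ref{thm:weights} is sharp. The exact constants and the results on adaptive weights are proved only for orthogonal designs. We also do not know whether Theorem~\ref{thm:eff} holds without its moment condition. Finally, the logarithm reflects Gaussian tails, and other noise distributions may give other rates.

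\section{Conclusion}

With hyperparameters set in advance, the Transfer Lasso can preserve the accuracy of its initial estimator, but it extracts only about $n\log T$ observations' worth of information from $T$ further batches. Other norms and coordinatewise adaptive weights do not give a polynomial rate. Residual-driven tuning recovers the pooled rate, at an efficiency cost that we determined exactly for orthogonal designs.

\begin{thebibliography}{99}
\bibitem{bastani} H.~Bastani. Predicting with proxies: Transfer learning in high dimension. \emph{Management Science}, 67:2964--2984, 2021.
\bibitem{chung} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.}, 25:463--483, 1954.
\bibitem{cover} T.~M. Cover. Hypothesis testing with finite statistics. \emph{Ann. Math. Statist.}, 40:828--835, 1969.
\bibitem{cramer} H.~Cram\'er. \emph{Mathematical Methods of Statistics}. Princeton University Press, 1946.
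\bibitem{crammer} K.~Crammer, O.~Dekel, J.~Keshet, S.~Shalev-Shwartz, and Y.~Singer. Online passive-aggressive algorithms. \emph{J. Mach. Learn. Res.}, 7:551--585, 2006.
\bibitem{lars} B.~Efron, T.~Hastie, I.~Johnstone, and R.~Tibshirani. Least angle regression. \emph{Ann. Statist.}, 32:407--499, 2004.
\bibitem{gao} J.~Gao, L.~Peng, X.~Guo, and H.~Lian. Renewable Lasso without batch-number constraints: A gradient-enhanced approach. arXiv:2606.11738, 2026.
\bibitem{gollamudi} S.~Gollamudi, S.~Nagaraj, S.~Kapoor, and Y.-F. Huang. Set-membership filtering and a set-membership normalized LMS algorithm with an adaptive step size. \emph{IEEE Signal Process. Lett.}, 5:111--114, 1998.
\bibitem{gumbel} E.~J. Gumbel. Ranges and midranges. \emph{Ann. Math. Statist.}, 15:414--422, 1944.
\bibitem{guo} J.~Guo, R.~Li, and L.~Xue. Score-preserving continual Lasso under task shift. arXiv:2610.32708, 2026.
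\bibitem{luo} L.~Luo and P.~X.-K. Song. Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B}, 82:69--97, 2020.
\bibitem{rm} H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Ann. Math. Statist.}, 22:400--407, 1951.
\bibitem{tf20} M.~Takada and H.~Fujisawa. Transfer learning via $\ell_1$ regularization. \emph{NeurIPS}, 33:14266--14277, 2020.
\bibitem{tf23} M.~Takada and H.~Fujisawa. Adaptive Lasso, Transfer Lasso, and beyond: An asymptotic perspective. arXiv:2308.15838, 2023.
\bibitem{wb} W.~N. van Wieringen and H.~Binder. Transfer learning of regression models from a sequence of datasets by penalized estimation. arXiv:2007.02117, 2020.
\bibitem{zhao} X.~Zhao, H.~Wang, W.~Huang, and W.~Lin. A statistical theory of regularization-based continual learning. \emph{ICML}, 2024.
\bibitem{zou} H.~Zou. The adaptive lasso and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 101:1418--1429, 2006.
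\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Let $W_t:=X_t^\top\varepsilon_t/(\sigma\sqrt n)\sim\mathcal N(0,C)$. When $C=I$ we write $Z_t$ for $W_t$. Multiplying the objective in \eqref{eq:update} by $n/(2\sigma^2)$ gives the KKT conditions
\begin{align}\label{eq:kkt}
W_{t,k}-(Ce_t)_k\in l_tv_{t,k}\,\partial|x_{t,k}|+h_tw_{t,k}\,\partial|x_{t,k}-x_{t-1,k}| .
\end{align}
If $C=I$, the coordinates decouple. Fix one, drop its index, and write $l,h$ for its two weighted penalty levels at time $t$. A strictly convex function has its minimizer in $(-\infty,x]$ exactly when its right derivative at $x$ is nonnegative. Hence, for $x>0$,
\begin{align}\label{eq:level}
x_t\le x\iff\theta+Z_t\le
\begin{cases}x+l+h&\text{if }x_{t-1}\le x,\\ x+l-h&\text{if }x_{t-1}>x.\end{cases}
\end{align}
We use two standard facts about a scalar $Z\sim\mathcal N(0,1)$:
\begin{align}\label{eq:gauss}
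\phi(z)\le(z_++1)\Pb(z),\qquad |E[Z\mid\mathcal E]|\le\sqrt{2\log(1/P(\mathcal E))}.
\end{align}
The first is a Mills ratio bound. The second follows by optimizing $s$ in Jensen's inequality $e^{sE[Z\mid\mathcal E]}\le e^{s^2/2}/P(\mathcal E)$.

\subsection{Proofs of Theorem~\ref{thm:log} and Corollary~\ref{cor:rate}}\label{pf:log}

Let $G_t:=\{\|e_t\|_C>r\}$. For (i) and (ii) we construct disjoint events $Q_t,B_t$, determined by batch $t$, such that
\begin{align}\label{eq:QB}
B_t\subset G_t,\qquad Q_t\cap G_{t-1}\subset G_t,\qquad P(B_t)\ge\rho\Big(1-P(Q_t)-\frac1{2T}\Big).
\end{align}
Independence then gives $\pi_t\ge P(Q_t)\pi_{t-1}+P(B_t)$. The last inequality of \eqref{eq:QB} also holds with $\rho':=\min\{\rho,\pi_0\}$ in place of $\rho$. Induction yields $\pi_t\ge\rho'(1-t/(2T))$, so $\pi_T\ge\rho'/2$.

\textit{Part (i).} By symmetry, assume $\theta_j=\|\theta\|_\infty$ for some $j$. Put $\kappa=h_t-l_t$ and
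\[
Q_t:=\{\|W_t\|_\infty<\kappa-r\},\qquad B_t:=\{W_{t,j}<-\kappa-r\}.
\]
These events are disjoint. Suppose that $\|e_t\|_C\le r$. Then $\|Ce_t\|_\infty\le r$ by Cauchy--Schwarz, and $x_{t,j}>0$. Condition \eqref{eq:kkt} gives $W_{t,j}\ge-\kappa-r$, so $B_t$ fails. It also gives $|W_{t,k}|\ge\kappa-r$ for every coordinate $k$ that moves. On $Q_t$ we therefore have $e_{t-1}=e_t$, so $G_{t-1}$ fails. This proves both inclusions.

Next, $\phi(z+2r)\ge e^{-2r(R+r)}\phi(z)$ for $z\le R$, so
\[
P(B_t)=\int_{\kappa-r}^\infty\phi(z+2r)\,dz\ge e^{-2r(R+r)}\big(\Pb(\kappa-r)-\Pb(R)\big).
\]
Since $1-P(Q_t)\le2p\Pb(\kappa-r)$ and $2p\Pb(R)\le1/(2T)$, we obtain \eqref{eq:QB} with $\rho=e^{-2r(R+r)}/(2p)$.

\textit{Part (ii).} Put $z_t=C^{-1/2}W_t\sim\mathcal N(0,I)$ and $f_t=C^{1/2}e_t$. Then $z_t-f_t\in\partial\tilde\Omega(f_t-f_{t-1})$ for a seminorm $\tilde\Omega$ depending on $t$. Define
\[
d(z):=\max_{\|\nu\|=1}\{z^\top\nu-\tilde\Omega(\nu)\}.
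\]
This function is convex and $1$-Lipschitz. Wherever it is differentiable, $\nabla d$ is a maximizing $\nu$, hence a unit vector. In particular its level sets are null. The subgradient condition gives $d(z_t-f_t)\le0$, with equality if $f_t\ne f_{t-1}$. So the inclusions in \eqref{eq:QB} hold for $Q_t:=\{d(z_t)<-r\}$ and $B_t:=\{d(z_t)>r\}$.

Consider the almost everywhere defined map $M(z):=z+2r\nabla d(z)$. Convexity gives $d(M(z))\ge d(z)+2r$ and $\|M(z)-M(z')\|\ge\|z-z'\|$. Thus $M$ maps $\{d>-r\}$ injectively into $\{d>r\}$ and does not decrease Lebesgue measure. On $\{\|z\|\le R\}$ it multiplies the Gaussian density by at least $\rho:=e^{-2r(R+r)}$. Hence
\[
P(B_t)\ge\rho\big(P(d(z_t)>-r)-P(\|z_t\|>R)\big).
\]
Gaussian concentration gives $P(\|z_t\|>R)\le1/(2T)$, and \eqref{eq:QB} follows.

\textit{Part (iii).} Write $e=e_{t-1}$ and $\psi=e_t-e$. By \eqref{eq:kkt},
\[
\psi^\top Ce_t=\psi^\top W_t-h\|\psi\|_1\le\|\psi\|\,\|\soft(W_t,h)\|
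\]
and $\|C\psi\|\ge\|\soft(W_t-Ce,h)\|$. Therefore
\begin{align*}
\|e_t\|_C^2&=\|e\|_C^2-\|\psi\|_C^2+2\psi^\top Ce_t
\le\|e\|_C^2-\tfrac12\|\psi\|_C^2+\tfrac2{c_-}\|\soft(W_t,h)\|^2\\
&\le\|e\|_C^2-\tfrac1{2c_+}\|\soft(W_t-Ce,h)\|^2+\tfrac2{c_-}\|\soft(W_t,h)\|^2 .
\end{align*}
The even function $q(g):=E\soft(Z-g,h)^2$ has $q''(g)=2P(|Z-g|>h)\ge4\Pb(h)$, so $q(g)\ge2\Pb(h)g^2$. Also $q(0)\le4\Pb(h)/h^2$, because $\Pb(h+s)\le e^{-hs}\Pb(h)$ for $s\ge0$. Using $\|Ce\|^2\ge c_-\|e\|_C^2$, we get
\[
E\|e_t\|_C^2\le\Big(1-\frac{c_-}{c_+}\Pb(h)\Big)E\|e_{t-1}\|_C^2+\frac{8p\Pb(h)}{c_-h^2}.
\]
Iterating proves (iii).

\textit{Corollary~\ref{cor:rate}.} Take $r=(m/n+\log T)^{-1/2}$, which is admissible in (i) for large $T$. Then $\pi_0(r)\ge P(\chi_p^2>1)$ and $r(R+r)$ is bounded. Parts (i) and (ii) give $E\|e_T\|_C^2\ge r^2/K$. For the upper bound, use the better of the extreme schedule and the schedule $\eta_t=\infty$. \qed

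\subsection{Proof of Theorem~\ref{thm:exact}}\label{pf:exact}

Drop the index $j$ and assume $\theta>0$.

\textit{Part (i), Step 1: two-state chains.} Put $a_t=l_t-h_t$ and $b_t=l_t+h_t$. For a level $z\in[-r,r]$, call the state at time $t$ low if $e_t\le z$, and high otherwise. By \eqref{eq:level}, low becomes high exactly when $Z_t>z+b_t$, and high becomes low exactly when $Z_t\le z+a_t$.

Clip all $a_t,b_t$ to $[-\tau-r,\tau+r]$. This changes none of these chains on $\{\max_t|Z_t|<\tau\}$, whose complement has probability at most $2T\phi(\tau)/\tau=(\pi\log T)^{-1/2}$. For the clipped chains, let $u$ be the probability of ending high at level $r$, and $w$ that of ending low at level $-r$. These two events are disjoint, because the chains are monotone in $z$.

Let $q$ be the minimum in the statement. It suffices to prove $u+w\ge2q$, and we may assume $q>0$. Define $\Lambda$ by $q=1/(1+\Lambda)$, so that $\Lambda\ge e^{2r(\tau+2r+2)}$. By continuity we may also assume $a_t<b_t$.

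\textit{Step 2: continuous time.} Define
\begin{gather*}
H:=-\log\big(\Phi(z+b_t)-\Phi(z+a_t)\big),\qquad k:=\frac H{1-e^{-H}},\\
A_t(z):=k\,\Pb(z+b_t),\qquad B_t(z):=k\,\Phi(z+a_t).
\end{gather*}
Then $A_t+B_t=H$. Consequently, a continuous-time chain with upward rate $A_t(z)$ and downward rate $B_t(z)$, run for unit time, has the transition matrix of step $t$.

By \eqref{eq:gauss}, $|dH/dz|\le\sqrt{2H}$. Moreover
\[
0\le\frac{d\log k}{dH}=\frac1H-\frac1{e^H-1}\le\min\Big\{\frac12,\frac1H\Big\}.
\]
Hence $|d\log k/dz|\le1$. By \eqref{eq:gauss} again, $\log A_t$ and $\log B_t$ are $(\tau+2r+2)$-Lipschitz on $[-r,r]$. Thus
\begin{align}\label{eq:ratio}
A_t(-r)\le\Lambda A_t(r),\qquad B_t(r)\le\Lambda B_t(-r).
\end{align}

For $s\le T$, let $\xi(s)$ and $\zeta(s)$ be the integrals of the rates $A(r)$ and $B(-r)$ over the last $s$ units of time. Extend both with slope one for $s>T$. The probability of being high at level $r$ solves $\dot u=A(r)-(A(r)+B(r))u$ and starts at no less than $q$. Solving this equation and using \eqref{eq:ratio} gives
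\[
u\ge\int_0^Te^{-\xi-\Lambda\zeta}\,d\xi+q\,e^{-\xi(T)-\Lambda\zeta(T)}=\int_0^\infty e^{-\xi-\Lambda\zeta}\,d\xi ,
\]
where the limits refer to $s$. In the same way, $w\ge\int_0^\infty e^{-\Lambda\xi-\zeta}\,d\zeta$.

\textit{Step 3: the diagonal path is optimal.} For $\xi\ge\zeta$, set
\[
F(\xi,\zeta):=2q\big(1-e^{-(1+\Lambda)\zeta}\big)+e^{-\Lambda\zeta}\big(e^{-\zeta}-e^{-\xi}\big),
\]
and extend $F$ symmetrically. For $\xi\ge\zeta$ we have $\partial_\xi F=e^{-\xi-\Lambda\zeta}$. By Bernoulli's inequality,
\[
\partial_\zeta F=e^{-(1+\Lambda)\zeta}\big(1+\Lambda(e^{\zeta-\xi}-1)\big)\le e^{-\Lambda\xi-\zeta}.
\]
The two derivatives agree on the diagonal, so $F$ is $C^1$. By symmetry, $\partial_\xi F\le e^{-\xi-\Lambda\zeta}$ and $\partial_\zeta F\le e^{-\Lambda\xi-\zeta}$ everywhere. Both $\xi(s)$ and $\zeta(s)$ increase to infinity, so
\[
u+w\ge\lim_{s\to\infty}F(\xi(s),\zeta(s))-F(0,0)=2q .
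\]

\textit{Part (ii).} Apply (i) with $r=x/(2\tau)$. Since $m=o(n\log T)$, both initial tail probabilities tend to $1/2$. This gives \eqref{eq:tail}. Fatou's lemma then gives
\[
\liminf E(2\tau e_T)^2\ge\int_0^\infty\frac{4x}{1+e^x}\,dx=\frac{\pi^2}3,
\]
which is \eqref{eq:risk}.

\textit{Part (iii).} Let $e_t^\circ$ be the error obtained from the same data when the weights are replaced by their values at $\bs_j$. It is a Transfer Lasso error with a pre-set schedule. For either process, the update is
\[
e_t=\operatorname{median}(e_{t-1},\ Z_t-l-h,\ Z_t-l+h)
\]
whenever the right side exceeds $-\theta$.

Work on the event $\max\{|e_0|,|Z_1|,\dots,|Z_T|\}\le\tau$, whose probability tends to one. Note that $\theta\asymp\sqrt n\gg\tau^3$. If $|e_{t-1}|\le2\tau$, the weights differ from their values at $\bs_j$ by a factor $1+O(\tau/\theta)$. In particular $l=O(1)$, and the median formula gives $|e_t|\le2\tau$. By induction this bound holds for both processes at all times.

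We may therefore replace $h$ by $\min\{h,4\tau\}$ without changing any update. The last two arguments of the median then differ between the processes by $O(\tau^2/\theta)$, uniformly in $t$. The median is $1$-Lipschitz for the maximum norm, so these differences do not accumulate. Hence $|e_T-e_T^\circ|=O(\tau^2/\theta)=o(1/\tau)$. This transfers \eqref{eq:tail}, and \eqref{eq:risk} follows as before.

\textit{Part (iv).} The chain at level $z$ is now homogeneous, and \eqref{eq:level} holds at every real level because $l=0$. Its stationary probability of being high is
\[
G(z)=\frac{\Pb(h+z)}{\Pb(h+z)+\Pb(h-z)} .
\]
Its second eigenvalue is $\Phi(z+h)-\Phi(z-h)\le1-2\Pb(h)$. Therefore
\[
|P(e_T>z)-G(z)|\le T^{-2}\,|P(e_0>z)-G(z)| .
\]
Since $h/\tau\to1$, Mills' ratio gives $G(x/(2\tau))\to1/(1+e^x)$. A shift of the Gaussian integral gives $G(z)\le e^{-2hz}$ for $z\ge0$. The law of $e_T$ is symmetric and $Ee_0^2\le1$, so the second moment of $2\tau e_T$ converges by dominated convergence. \qed

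\subsection{Proof of Theorem~\ref{thm:weights}}\label{pf:weights}

Drop the index $j$. Put $L=\log T$, $R=2\sqrt L$ and $\ell=1/\lceil L^{3/2}\rceil$, so that $2\phi(R)\le T^{-2}$. Take $T$ so large that $3\ell(R+1)\le1/2$. We may assume $r\le\ell$, since otherwise the claim is trivial.

Split $\Theta$ into $1/\ell$ cells. Fix a cell $A=[\theta_0,\theta_0+\ell]$ and let $B=[\theta_0-\ell,\theta_0+2\ell]\subset(0,\infty)$. It suffices to bound the integral over $A$ by $KrL$. We decompose the event according to the time of the last move.

\textit{Step 1: where moves land.} Fix $\theta\in A$. By \eqref{eq:level}, given $x_{t-1}$, a move lands at $x\in B$ with density $\phi(x+l+h-\theta)$ if $x>x_{t-1}$, and $\phi(x+l-h-\theta)$ if $x<x_{t-1}$. Let $f_t=f_t^{\rm out}+f_t^{\rm in}$ be the unconditional landing density on $B$, split according to whether $x_{t-1}$ lies outside or inside $B$.

If $x_{t-1}\notin B$, the conditional density on $B$ is a single translate of $\phi$, or zero. Either it is at most $\phi(R)$ on all of $B$, or it varies on $B$ by a factor at most $e^{3\ell(R+3\ell)}\le2$. With $\nu_t:=3\ell\inf_Bf_t^{\rm out}\le1$, we obtain $f_t^{\rm out}\le2\nu_t/(3\ell)+T^{-2}$.

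If $x_{t-1}\in B$, then \eqref{eq:gauss} bounds the conditional density at $x$ by $T^{-2}$ plus $R+1$ times the probability of moving past $x$. So $f_t^{\rm in}\le(R+1)k_t+T^{-2}$, where $k_t:=P(x_{t-1}\in B,\ x_t\ne x_{t-1})$. Together,
\[
\nu_t\le3\ell f_t(x)\le2\nu_t+\tfrac12k_t+T^{-2}\qquad(x\in B).
\]

Let $J$ be an interval of times. Except for the first one, each move in $J$ that starts in $B$ is preceded by its own move in $J$ that lands in $B$. Hence $\sum_Jk_t\le2+\sum_J(2\nu_t+k_t/2)$, and consequently
\begin{align}\label{eq:landing}
3\ell\sum_{t\in J}\sup_Bf_t\le3+4\sum_{t\in J}\nu_t .
\end{align}

\textit{Step 2: staying until the end.} The state $x\in B$ is unchanged at time $s$ exactly when $\theta+Z_s$ lies in an interval $I_s(x)$ that does not depend on $\theta$. Let
\[
S_t(x,\theta):=\prod_{s=t+1}^TP(\theta+Z\in I_s(x)),
\]
which is nondecreasing in $t$. We claim that
\begin{align}\label{eq:surv}
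S_t(x,\theta)\le KS_t(x,\theta')+T^{-3}\qquad(\theta,\theta'\in A).
\end{align}
We may assume that no $I_s(x)$ is a single point. Let $g(\theta)$ be one factor of the product. If $g\ge1/2$, then
\[
|g'|\le E\big[|Z|1\{\theta+Z\notin I_s(x)\}\big]\le R(1-g)+T^{-2},
\]
so $|g'/g|\le2R\log(1/g)+2T^{-2}$. If $g<1/2$, then \eqref{eq:gauss} gives $|g'/g|\le2\log(1/g)$. Thus $H:=-\log S_t(x,\cdot)$ satisfies $|H'|\le2R(1+H)$, and $1+H$ varies on $A$ by a factor at most $e^{4/L}$. If $H(\theta)\le3L$, it follows that $H(\theta')\le H(\theta)+K$. Otherwise $S_t(x,\theta)\le T^{-3}$. This proves \eqref{eq:surv}.

\textit{Step 3: summation.} Let $\bar S_t:=(3\ell)^{-1}\int_BS_t(x,\theta_0)\,dx\in[0,1]$. It is nondecreasing in $t$ and does not depend on $\theta$. There is at most one last move, so $\sum_t\int_Bf_t(x)S_t(x,\theta)\,dx\le1$. With $3\ell f_t\ge\nu_t$ and \eqref{eq:surv}, this gives $\sum_t\nu_t\bar S_t\le K$.

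Let $i_*=\lceil\log_2T\rceil$. Partition $\{1,\dots,T\}$ into the intervals
\[
J_i=\{t:2^{-i-1}<\bar S_t\le2^{-i}\}\quad(0\le i<i_*),\qquad J_{i_*}=\{t:\bar S_t\le2^{-i_*}\}.
\]
Then $\sum_{J_i}\nu_t\le K2^i$ for every $i$. For $i=i_*$ this uses only $\nu_t\le1$. Let $t_i$ be the last element of each nonempty $J_i$. By \eqref{eq:landing} and \eqref{eq:surv},
\[
P_\theta(|e_T|\le r,\ x_T\ne x_0)\le\sum_i\frac{K2^i}\ell\int_{\theta-r}^{\theta+r}\big(S_{t_i}(x,\theta_0)+T^{-3}\big)\,dx .
\]
The times $t_i$ do not depend on $\theta$. Integrated over $\theta\in A$, the inner integral is at most $6r\ell(\bar S_{t_i}+T^{-3})\le12r\ell\,2^{-i}$. The total is at most $Kr(i_*+1)\le KrL$. \qed

\subsection{Proof of Theorem~\ref{thm:rule}}\label{pf:rule}

\textit{Step 1: one update.} Write $U=W_t-Ce_{t-1}$, $\delta=\delta_t$ and $\psi=e_t-e_{t-1}=:\delta\Psi_\delta(U)$. Condition \eqref{eq:kkt} reads
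\[
U-C\psi\in(1-\delta)\|U\|_\infty\,\partial\|\psi\|_1 .
\]
It implies $U^\top\psi=\|\psi\|_C^2+(1-\delta)\|U\|_\infty\|\psi\|_1$ and $\|\psi\|_1\ge\|C\psi\|_\infty\ge\delta\|U\|_\infty$. Since $U^\top\psi\le\|U\|_\infty\|\psi\|_1$, we obtain
\begin{align}\label{eq:psi}
\|\Psi_\delta(U)\|\le K\|U\|,\qquad U^\top\Psi_\delta(U)\ge(1-\delta)\|U\|_\infty^2 .
\end{align}
Let $J$ maximize $|U_j|$. If $|U_J|$ exceeds all other $|U_j|$ by more than $2\delta|U_J|$, direct substitution shows that $\Psi_\delta(U)=\Psi_0(U):=U_J\iota_J$. Almost everywhere, $\Psi_0$ is the gradient of $F(U)=\|U\|_\infty^2/2$.

\textit{Step 2: drift.} Let $G_\delta(g):=-E\Psi_\delta(W-g)$ with $W\sim\mathcal N(0,C)$. Since $\Psi_\delta$ is odd, $G_\delta(0)=0$. Differentiating the Gaussian density and using dominated convergence shows that $G_\delta\to G_0$ in $C^1$ on compact sets as $\delta\to0$.

The matrix $\nabla G_0(g)$ is the Hessian of $EF(W-g)$, and it is positive definite. Indeed, each second directional derivative of $F$ is a nonzero nonnegative measure, and it is convolved with a positive density. Also, by \eqref{eq:psi} with $U=W-g$,
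\[
g^\top G_\delta(g)\ge(1-\delta)E\|U\|_\infty^2-KE[\|W\|\|U\|].
\]
Use this bound for large $g$ and positive definiteness for bounded $g$. There is then $c=c(C)>0$ with $g^\top G_\delta(g)\ge c\|g\|^2$ for all $g$ and all small $\delta$. For large $t$ and $\rho=\alpha cc_-$, we conclude that
\begin{align}\label{eq:drift}
E[e_{t-1}^\top C\psi\mid e_{t-1}]\le-\frac\rho t\|e_{t-1}\|_C^2 .
\end{align}

\textit{Step 3: moments.} Let $M_k(t):=E\|e_t\|_C^{2k}$, with $M_0=1$. A second-order Taylor bound for $\|\cdot\|_C^{2k}$, together with \eqref{eq:psi} and \eqref{eq:drift}, gives
\begin{align}\label{eq:mom}
M_k(t)\le\Big(1-\frac{2k\rho}t+\frac K{t^2}\Big)M_k(t-1)+\frac K{t^2}M_{k-1}(t-1)+\frac K{t^{2k}} .
\end{align}
By iteration, a nonnegative sequence with $s_t\le(1-b/t+K/t^2)s_{t-1}+O(t^{-1-d})$ and $b\ne d$ is $O(t^{-\min\{b,d\}})$. Induction on $k$ now gives $M_k(t)=O(t^{-k})$ if $\rho>1/2$, and $M_k(t)=O(t^{-2k\rho})$ if $\rho<1/2$.

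The first case applies for large $\alpha$. Since $e_{t-1}\to0$ in probability, the gap condition of Step 1 holds with probability tending to one. This proves (i).

\textit{Step 4: the constant.} Let $C=I$ and $\alpha=p/\mu_p$. By symmetry, $\nabla G_0(0)=E[\Psi_0(Z)Z^\top]=(\mu_p/p)I$. For each $\rho\in(1/2,1)$ there is thus $\epsilon>0$ such that \eqref{eq:drift} holds on $\{\|e_{t-1}\|\le\epsilon\}$ for large $t$.

Step 3 applies with some small positive value of $\rho$ and all $k$. By Markov's inequality, $E[\|e_t\|^{2k}1\{\|e_t\|>\epsilon\}]$ therefore decays faster than every power of $t$. Hence \eqref{eq:mom} holds for every $\rho<1$, and $M_k(t)=O(t^{-k})$.

Finally, $E\|\Psi_{\delta_t}(U)\|^2\to\mu_p$ by Step 1 and uniform integrability. So
\[
M_1(t)\le(1-2\rho/t)M_1(t-1)+(\alpha^2\mu_p+o(1))/t^2 .
\]
Iteration gives $\limsup tM_1(t)\le\alpha^2\mu_p/(2\rho-1)$. Letting $\rho\uparrow1$ yields the bound $p^2/\mu_p$. The reverse inequality is Theorem~\ref{thm:eff}. \qed

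\subsection{Proof of Theorem~\ref{thm:eff}}\label{pf:eff}

Let $V_t=\Cov(e_t)$. We show that
\begin{align}\label{eq:goal}
\Delta_t:=\tr V_t^{-1}-\tr V_{t-1}^{-1}\le\mu_p+o(1).
\end{align}
The theorem follows, because $E\|e_T\|^2\ge\tr V_T\ge p^2/\tr V_T^{-1}$.

For a residual-driven rule with a least squares start, the law of $e_t$ does not depend on $\bs$. The bias is thus constant, and the Cram\'er--Rao inequality gives $V_t\succeq I/(t+m/n)$. The moment condition gives $V_t\preceq KI/t$.

Write
\[
V=V_{t-1},\quad Z=Z_t,\quad\bar e=e_{t-1}-Ee_{t-1},\quad D=Z-\bar e,\quad U=Z-e_{t-1}.
\]
The increment is $\psi=\soft(U,h_t)$. It is a function of $D$, the least squares residual of batch $t$, and the fresh randomness. The last two are independent of $(\bar e,Z)$. Put $\bar\psi=\psi-E\psi$ and $s^2=E\|\bar\psi\|^2$.

\textit{Step 1: linearization.} We claim that
\begin{align}\label{eq:lin}
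\big\|E[\bar e\mid D]+VD\big\|_{L^2}=o(1/t).
\end{align}
Let $\mathcal E_1=\{\|\bar e\|\le t^{-1/8}\}$ and $\mathcal E_2=\{\|D\|\le\log t\}$. The moment condition gives $E[\|\bar e\|^21_{\mathcal E_1^c}]=O(t^{-5/2})$. Also $P(\mathcal E_1\setminus\mathcal E_2)$ decays faster than every power of $t$. Hence the restriction of $\bar e+VD$ to the complement of $\mathcal E_1\cap\mathcal E_2$ has $L^2$ norm $o(1/t)$.

Given $\mathcal E_1$ and $D=d$ with $\|d\|\le\log t$, the law of $\bar e$ is its law on $\mathcal E_1$ tilted by
\[
\exp(-d^\top\bar e-\|\bar e\|^2/2)=1-d^\top\bar e+O(\|\bar e\|^2\log^2t).
\]
The normalizing constant is $1+O(t^{-1/8}\log t)$. Since $E\bar e=0$ and $E\|\bar e\|^3=O(t^{-3/2})$, the conditional mean is $-Vd+O(t^{-9/8}\log^2t)$. This proves \eqref{eq:lin}.

\textit{Step 2: only small moves can help.} By \eqref{eq:lin},
\begin{align}\label{eq:cov}
V_t-V=E\big[\bar\psi\bar\psi^\top-VD\bar\psi^\top-\bar\psi D^\top V\big]+o(s/t).
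\end{align}
Let $\Gamma=V_t^{-1}$ and $N=\Gamma\bar\psi$. Convexity of $V\mapsto\tr V^{-1}$ gives
\[
\Delta_t\le-\tr\big(\Gamma^2(V_t-V)\big)=2E[(\Gamma VD)^\top N]-E\|N\|^2+o(ts).
\]
The right side is at most $Kts-(ts)^2/K$, which is negative unless $ts\le K^2$. It remains to treat the times with $ts\le K^2$. At those times, \eqref{eq:cov} gives $\Gamma V=I+O(1/t)$, and $N$ is bounded in $L^2$. Since $D-Z\to0$ in $L^2$,
\begin{align}\label{eq:gain}
\Delta_t\le E\big[\|Z\|^2-\|Z-N\|^2\big]+o(1).
\end{align}

\textit{Step 3: small moves use one coordinate.} Each $\psi_j$ is zero or has the sign of $U_j$, and each sign has probability at least $1/3$ for large $t$. Hence $\operatorname{Var}(\psi_j)\ge(E\psi_j)^2/3$. It follows that $b:=\Gamma E\psi$ is bounded and that $E\|\psi\|^2=O(t^{-2})$.

If $\psi$ has two nonzero coordinates, then $\|\psi\|_\infty$ is at least the gap between the two largest $|U_j|$. Let $J$ maximize $|Z_j|$. Since $U-Z\to0$ in probability, $\psi$ is a multiple of $\iota_J$ with probability $1-o(1)$. On that event, with the non-random unit vectors $\nu_j:=\Gamma\iota_j/\|\Gamma\iota_j\|$,
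\[
\|Z-N\|^2=\|Z+b-\Gamma\psi\|^2\ge\|Z+b\|^2-\big(\nu_J^\top(Z+b)\big)^2 .
\]
On the exceptional event, the integrand in \eqref{eq:gain} is at most $\|Z\|^2$, which contributes $o(1)$.

The index $J$ is invariant under $Z\mapsto-Z$, so the terms linear in $Z$ have mean zero. Thus
\[
\Delta_t\le E(\nu_J^\top Z)^2+E(\nu_J^\top b)^2-\|b\|^2+o(1)\le E(\nu_J^\top Z)^2+o(1).
\]
By sign symmetry, $E[ZZ^\top1\{J=j\}]$ is diagonal. Its largest entry is $E[Z_j^21\{J=j\}]=\mu_p/p$. Summing over $j$ gives $E(\nu_J^\top Z)^2\le\mu_p$, which proves \eqref{eq:goal}. \qed

\end{document}
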